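# How many copies does a quantum neural network need to express parity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network (QNN) is equivalent to a perceptron on the tensor square of its input. Mingard et al. used this to show that a QNN with amplitude encoding cannot express parity on $n\geq3$ bits. Here we give the network $t$ copies of its input and determine how well it can do. Parity becomes expressible at $t=n/2$. For $n/2\le t=o(n^{3/2})$ its optimal margin is $\exp[-(1+o(1))\,nI(t/n)]$, for an explicit function $I$. Every Boolean function can be expressed with a margin of this form, so parity is asymptotically the hardest target. At $t=n(\ln n-\ln\ln n+\zeta)$ the optimal margin converges to $\exp(-2e^{-\zeta-1})$, and below this window almost every Boolean function has vanishing margin. The limitations apply to all architectures that consume $t$ copies, including deep and adaptive ones. The matching constructions rest on a trace-norm inequality that removes input bits one block at a time.

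## I. Introduction

A general-purpose learning algorithm must be able to express a wide range of targets. For QNNs, this range depends on how the data are encoded. Amplitude encoding is attractive because it stores $n$ bits in $\lceil\log_2n\rceil$ qubits. Identifying a non-zero $x\in\{0,1\}^n$ with a subset of $[n]$ of size $|x|$, it prepares
$$\psi_x=|x|^{-1/2}\sum_{i\in x}|i\rangle .$$

Mingard, Pointing, London, Nam and Louis [1] showed that this compression has a price. They mapped QNNs onto tensor product perceptrons (TPPs), and proved that a QNN acting on $\psi_x$ cannot express parity when $n\ge3$. They also constructed a layered network, the DQNN, that expresses every Boolean function. The DQNN passes expectation values between its layers, so it uses many copies of $\psi_x$. This raises the question of what any network can express with a given number of copies.

For parity with bounded error, the best bounds we know of in the literature are $\Omega(n)$ and $O(n\log n)$ copies. They follow from work of Belovs and Rosmanis [2], which leaves the logarithmic factor open. More is known about recovering all of $x$ [3, 4], but lower bounds for that task do not apply to a single output bit. Appendix A reviews this work.

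Here we find the optimal margin, with the exact constant in its exponent, from the first value of $t$ at which it is positive until well after it approaches 1. We do so both for parity and for the worst Boolean function. In particular, we determine the number of copies needed for any fixed success probability up to an additive $o(n)$.

## II. Mapping multi-copy QNNs onto perceptrons

A *$t$-copy QNN* applies a unitary to $\psi_x^{\otimes t}$ and some ancillas, and then measures Pauli $Z$ on a readout qubit. Its output is
$$F_A(x)=\langle\psi_x^{\otimes t}|A|\psi_x^{\otimes t}\rangle,\qquad A=A^\dagger,\quad\|A\|\le1. \tag{1}$$
As in [1], the unitary is arbitrary, so every such $A$ occurs. Any procedure that consumes at most $t$ copies and returns $\pm1$ is a two-outcome measurement, so its mean output also has the form (1).

For a target $f:\{0,1\}^n\setminus\{0\}\to\{\pm1\}$, the optimal *margin* is
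$$\gamma_t(f)=\max_A\min_x f(x)F_A(x).$$
The target is expressible exactly when $\gamma_t(f)>0$. The best worst-case probability of returning the correct label is $(1+\gamma_t(f))/2$.

Equation (1) is a TPP on $\psi_x^{\otimes t}$. Conversely, every TPP equals a QNN after multiplication by a positive scalar [1]. That scalar does not affect the sign of the output, but it decides whether the sign can be observed. We therefore let $\Gamma_t$ be the largest $\Gamma\geq0$ such that, for every $g:\{0,1\}^n\setminus\{0\}\to[-1,1]$, the function $\Gamma g$ is exactly the output of a $t$-copy QNN. Writing $\chi(x)=(-1)^{|x|}$ for parity, we have
$$\Gamma_t\le\min_f\gamma_t(f)\le\gamma_t(\chi). \tag{2}$$
All three quantities are non-decreasing in $t$.

## III. Expressivity of multi-copy QNNs on Boolean functions

Throughout, $\tau=t/n$. Let $D(\mu\|q)=\mu\ln\frac\mu q+(1-\mu)\ln\frac{1-\mu}{1-q}$, and for $\tau\ge1/2$ define
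$$I(\tau)=\sup_{u>0,\ q,\mu\in(0,1)}\Big\{-\tfrac12\ln\!\big(1-4q(1-q)e^{-u}\big)-D(\mu\|q)-\Big(\mu u-\tau+\tau\ln\frac{\tau}{\mu u}\Big)\Big\}. \tag{3}$$

**Theorem III.1 (Optimal margin).**

1. If $t<n/2$, no $t$-copy QNN expresses parity. If $t\ge n/2$, then $\Gamma_t>0$.
2. If $n\to\infty$ with $n/2\le t=o(n^{3/2})$, then
$$\ln\frac1{\Gamma_t}\ \sim\ \ln\frac1{\gamma_t(\chi)}\ \sim\ nI(t/n).$$
3. The function $I$ is positive, finite and continuous on $[1/2,\infty)$, and $I(\tau)\sim 2e^{-\tau-1}/\tau$ as $\tau\to\infty$.

The case $t=1$ of part 1 is the parity theorem of [1] for this encoding, and its extension is the classical degree argument [5]. The main result is part 2. Since $nI(t/n)$ tends to zero for large $t$, it gives the asymptotic error probability of accurate networks as well as the exponent of small margins.

**Corollary III.2 (The expressivity transition).** Let $t=n(\ln n-\ln\ln n+\zeta_n)$ with $\zeta_n\to\zeta\in[-\infty,\infty]$. Then all three quantities in (2) converge to
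$$\exp\!\big(-2e^{-\zeta-1}\big).$$
If $\zeta=-\infty$, then $\gamma_t(f)=o(1)$ for all but an $o(1)$ fraction of Boolean functions $f$.

For example, the least number of copies with which parity can be computed with success probability $2/3$ is
$$n\ln n-n\ln\ln n+\Big(\ln\frac2{\ln3}-1+o(1)\Big)n .$$

The theorem of [1] also covers the $\pm1$ encoding $\psi_x=n^{-1/2}\sum_ix_i|i\rangle$, where $x\in\{\pm1\}^n$ and parity is $\prod_ix_i$. This case is simpler and has an exact answer. Let $P_t(R)$ be the probability that $R$ is the set of letters occurring an odd number of times in a uniform word from $[n]^t$.

**Theorem III.3 ($\pm1$ encoding).** The optimal margin for parity is $\sum_{R\subseteq[n]}\sqrt{P_t(R)P_t(R^c)}$. It is positive exactly when $n$ is even and $t\ge n/2$. For even $n$ and $t=n(\frac14\ln n+\zeta+o(1))$ with $\zeta\in\mathbb R$, it converges to $\exp(-\frac12e^{-4\zeta})$.

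To bound the margin from above, we replace the copies by a more informative state in which each bit has its own qubit (Appendix C). Matching this bound is harder. The margin can be exponentially small, so an approximate conversion back to that product state is not accurate enough. We instead prove an exact inequality that removes input bits (Appendix D), and then iterate it (Appendices E and F).

## IV. Comparing QNNs with deep and classical readout

The DQNN of [1] is fully expressive when its intermediate expectation values are known exactly. When they are estimated from $t$ shots in total, it is an instance of (1). Corollary III.2 then shows that reliable classification needs $n\ln n-n\ln\ln n-O(n)$ shots per input, for parity and for almost every other target. Extra depth, width or adaptivity cannot reduce this.

A simple baseline measures each copy in the computational basis and processes the outcomes classically. After $n(\ln n+\zeta)$ measurements it has seen all of $x$ with probability at least $1-e^{-\zeta}$. For these targets, the best quantum network therefore saves at most a fraction $(1+o(1))\ln\ln n/\ln n$ of the copies used by the baseline.

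## V. Conclusions

With amplitude encoding, full expressivity arrives in two stages. Every sign pattern is available from $n/2$ copies, but most patterns cannot be read out reliably until about $n\ln n$ copies are used. Theorem III.1 gives the worst-case margin throughout this range.

Our results concern copies of the encoded state, and do not cover networks that can run the encoding circuit coherently or in reverse. We make no claim about the gate count of the optimal networks. We also leave open whether the inequalities in (2) are equalities at finite $n$.

## References

[1] C. Mingard, J. Pointing, C. London, Y. Nam and A. A. Louis, *Exploiting the equivalence between quantum neural networks and perceptrons*, arXiv:2407.04371.

[2] A. Belovs and A. Rosmanis, *Tight quantum lower bound for approximate counting with quantum states*, arXiv:2002.06879.

[3] S. Arunachalam, A. Belovs, A. M. Childs, R. Kothari, A. Rosmanis and R. de Wolf, *Quantum coupon collector*, arXiv:2002.07688.

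[4] S. Bab Hadiashar, A. Nayak and P. Sinha, *Optimal lower bounds for quantum learning via information theory*, arXiv:2301.02227.

[5] M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).

[6] M. Schuld, A. Bocharov, K. Svore and N. Wiebe, *Circuit-centric quantum classifiers*, Phys. Rev. A 101, 032308 (2020).

[7] S. Aaronson, R. Kothari, W. Kretschmer and J. Thaler, *Quantum lower bounds for approximate counting via Laurent polynomials*, CCC 2020.

[8] C. H. Bennett, T. Mor and J. A. Smolin, *Parity bit in quantum cryptography*, Phys. Rev. A 54, 2675 (1996).

[9] T. Gupta, A. Mohan, S. Murshid, V. Russo, J. Sikora and A. Zheng, *Local strategies are pretty good at computing Boolean properties of quantum sequences*, arXiv:2603.05452.

[10] J. M. Arrazola and N. Lütkenhaus, *Quantum communication with coherent states and linear optics*, Phys. Rev. A 90, 042335 (2014).

[11] E. Hopf, *Generalized solutions of non-linear equations of first order*, J. Math. Mech. 14, 951 (1965).

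[12] P. Diaconis, R. L. Graham and J. A. Morrison, *Asymptotic analysis of a random walk on a hypercube with many dimensions*, Random Struct. Algorithms 1, 51 (1990).

## Appendix A: A brief review of work on copies of encoded states

It is well known that repeating an amplitude-encoded input gives a polynomial classifier [6]. Aaronson et al. [7] studied how to estimate $|x|$ with access to $\psi_x$. Belovs and Rosmanis [2] proved, as a special case of their main theorem, that distinguishing $|x|=k$ from $|x|=k+1$ takes $\Omega(k)$ copies when $n\ge5k$. They also observed that $O(k\log k)$ copies suffice. This gives the bounds for parity quoted in Section I.

Arunachalam et al. [3] showed that identifying $x$, given $|x|=k$, takes $\Theta(k\log\min\{k,n-k+1\})$ copies. Bab Hadiashar, Nayak and Sinha [4] sharpened the lower bound to $(1-o(1))k\ln\min\{k,n-k+1\}$. Our proofs do not use these results.

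We do borrow several ideas. Parity of bits stored in separate non-orthogonal states is studied in [8, 9], and the factorisation of the trace norm in Appendix C is standard in that setting. A Poisson number of copies corresponds to a product of coherent states, as used in [10]. The weights in Appendix F are modelled on Hopf's formula for Hamilton–Jacobi equations [11]. Appendix H uses the usual Fourier analysis of the hypercube walk [12], and groups words by their parity pattern as in [4].

## Appendix B: Definitions

Let $H(\mu)=-\mu\ln\mu-(1-\mu)\ln(1-\mu)$, and put
$$\Lambda=\frac{2ne^{-\tau-1}}{\tau},\qquad N_\theta(z)=\sqrt{(1+z(1+\theta))^2-4z}\quad(\theta,z>0).$$
We use three standard properties of the trace norm $\|\cdot\|_1$.

- **(T1)** If $P^TP\preceq Q^TQ$, then $\|PMP^T\|_1\le\|QMQ^T\|_1$, because $P=CQ$ for a contraction $C$.
- **(T2)** If some blocks of a matrix lie in distinct block rows and distinct block columns, their trace norms sum to at most that of the matrix.
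- **(T3)** The moduli of the eigenvalues of a matrix sum to at most its trace norm.

**Lemma B.1 (The rate function).** $I$ is positive, finite and continuous on $[1/2,\infty)$. For $\theta,z>0$, $u=\ln(1+\theta)$ and $0<\mu\le1$,
$$N_\theta(z)z^{-\mu}e^{-H(\mu)}\ \ge\ \max\Big\{e^{-I(\tau)}\Big(\frac{e\mu u}{\tau}\Big)^{\tau},\ e^{\mu u}\sqrt{1-e^{-u}}\Big\}. \tag{4}$$

*Proof.* Taking $q=\mu=1/2$ and $u=2\tau$ in (3) gives $I>0$. The expression in braces in (3) is at most
$$-\tfrac12\ln(1-e^{-u})-\max\{0,\tau\ln(\tau/(eu))\},$$
which is bounded above in $u$ when $\tau\ge1/2$. The function $I(\tau)+\tau\ln(\tau/e)$ is a supremum of affine functions and is finite on $[1/2,\infty)$, so it is continuous there.

Define $q$ by $q/(1-q)=ze^u$. The left side of (4) then equals
$$\sqrt{1-4q(1-q)e^{-u}}\;e^{D(\mu\|q)+\mu u}.$$
The first bound follows from (3), using continuity at $\mu=1$. The second follows from $D\ge0$ and $4q(1-q)\le1$. ∎

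**Definition B.2 (Weighted norms).** For $x\in\{0,1\}^s$, let $e_x$ be the vector indexed by sets $R\subseteq[s]$, with entries $\mathbf 1[R\subseteq x]$. Thus $e_x=\bigotimes_ie_{x_i}$, where $e_0=(1,0)$ and $e_1=(1,1)$. For $c:\{0,1\}^s\to\mathbb R$, put $M(c)=\sum_xc_xe_xe_x^T$.

A *weight* is a function $w:\{0,\dots,s\}\to[0,\infty)$. We identify it with the diagonal matrix with entries $w(|R|)$, and define
$$\|c\|_w=\|w^{1/2}M(c)w^{1/2}\|_1 .$$

This seminorm is invariant under permutations of the bits, and is non-decreasing in $w$ by (T1). For $s=0$ it is $w(0)|c|$. The weight relevant to QNNs is $\sigma(r)$, the number of surjections $[t]\to[r]$.

**Lemma B.3 (Duality).** Suppose that $\|c\|_\sigma\ge\Gamma\sum_x|c_x||x|^t$ for every $c:\{0,1\}^n\to\mathbb R$ with $c_0=0$. Then $\Gamma_t\ge\Gamma$.

*Proof.* Group the words in $[n]^t$ by their set of letters. The normalised sums over the non-empty groups are orthonormal, and in these coordinates $|x|^{t/2}\psi_x^{\otimes t}=\sigma^{1/2}e_x$. With $a_x=c_x|x|^t$, the hypothesis becomes
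$$\Big\|\sum_xa_x|\psi_x^{\otimes t}\rangle\langle\psi_x^{\otimes t}|\Big\|_1\ge\Gamma\sum_x|a_x| .$$
The left side is the support function of the compact convex set of outputs $\{F_A\}$. The right side is that of the set of functions bounded by $\Gamma$. Hence the first set contains the second. ∎

The entries of $M(c)$ determine $c$ by Möbius inversion:
$$M(c)_{RR'}=\hat c(R\cup R'),\qquad \hat c(T)=\sum_{x\supseteq T}c_x,\qquad c_x=\sum_{T\supseteq x}(-1)^{|T|-|x|}\hat c(T). \tag{5}$$

**Lemma B.4 (Crude inversion).**

(a) If $w(r)\ge\omega>0$ for all $r\le\lceil s/2\rceil$, then $\sum_x|c_x|\le4^s\|c\|_w/\omega$.

(b) If $s=n$, $t\ge n/2$ and $c_0=0$, then $\sum_x|c_x|\le4^n\|c\|_\sigma$.

*Proof.* Each $T$ is a union of two sets of size $\lceil|T|/2\rceil$. An entry of a matrix is bounded by its trace norm, so
$$w(\lceil|T|/2\rceil)\,|\hat c(T)|\le\|c\|_w. \tag{6}$$
Now apply (5). In (b), only non-empty $T$ are needed, and $\sigma(r)\ge1$ for $1\le r\le t$. ∎

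## Appendix C: Upper bounds on the margin

**Lemma C.1 (Comparison with product states).** Let $x$ have independent Bernoulli($q$) bits. Given $x$, let $Y$ be Poisson with mean $u|x|$, and put $\pi=\Pr[Y\ge t]$. Then
$$\pi\,\gamma_t(\chi)\le\big(1-4q(1-q)e^{-u}\big)^{n/2},\qquad \pi\,\mathbb E_f\gamma_t(f)\le\big(1-q(1-q)e^{-u}\big)^{n/2},$$
where $f$ is a uniformly random Boolean function.

*Proof.* Define $\Phi_x=\bigoplus_{y\ge0}\Pr[Y=y\mid x]^{1/2}\psi_x^{\otimes y}$, where $\Phi_0$ has only the component $y=0$. Summing the exponential series gives $\langle\Phi_x,\Phi_{x'}\rangle=e^{-u|x\triangle x'|/2}$. Up to an isometry, $|\Phi_x\rangle\langle\Phi_x|$ is therefore $\rho_x=\bigotimes_i\rho_{x_i}$, for pure qubit states with $\operatorname{tr}\rho_0\rho_1=e^{-u}$.

Consider the observable that applies $A$ to the first $t$ copies when $y\ge t$, and is zero otherwise. It has norm at most 1 and expectation $\Pr[Y\ge t\mid x]F_A(x)$. If $\nu$ is the law of $x$, it follows that
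$$\pi\,\gamma_t(f)\le\Big\|\sum_x\nu(x)f(x)\rho_x\Big\|_1$$
for either choice of $f(0)$. For parity, the right side is $\|(1-q)\rho_0-q\rho_1\|_1^n$, which is the first bound.

For random $f$, concavity of $B\mapsto\operatorname{tr}\sqrt B$ bounds the mean of the right side by
$$\operatorname{tr}\Big(\sum_x\nu(x)^2\rho_x\Big)^{1/2}=\Big((1-q)^2+q^2+2q(1-q)\sqrt{1-e^{-u}}\Big)^{n/2}.$$
Here we used $(\operatorname{tr}\sqrt B)^2=\operatorname{tr}B+2\sqrt{\det B}$ for positive $2\times2$ matrices. Finally, $\sqrt{1-e^{-u}}\le1-e^{-u}/2$. ∎

**Lemma C.2.**

(a) If $\tau\to\tau_0\in[1/2,\infty)$, then $\gamma_t(\chi)\le e^{-nI(\tau_0)+o(n)}$.

(b) If $\tau\to\infty$ and $\tau=o(\sqrt n)$, then $\gamma_t(\chi)\le e^{-(1-o(1))\Lambda}$ and $\mathbb E_f\gamma_t(f)\le e^{-(1/4-o(1))\Lambda}$.

*Proof.* (a) Fix $u,q,\mu$. By Stirling's formula,
$$\pi\ge\Pr\big[|x|=\lfloor\mu n\rfloor,\ Y=t\big]=\exp\Big(-n\Big[D(\mu\|q)+\mu u-\tau_0+\tau_0\ln\frac{\tau_0}{\mu u}\Big]+o(n)\Big).$$
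Apply Lemma C.1 and optimise over $u,q,\mu$.

(b) Fix $\eta\in(0,1)$, and take $q=1-1/\tau$ and $u=\tau+1+\eta$. By a Chernoff bound, $x$ has at most $(1+\eta/2)n/\tau$ zeros except with probability $e^{-\Omega_\eta(n/\tau)}$. In that case $u|x|\ge t+(\eta/2-o(1))n$. The Chernoff bound for a Poisson variable now gives
$$1-\pi\le e^{-\Omega_\eta(n/\tau)}=o(e^{-\tau}).$$
Thus $\ln\pi=o(\Lambda)$. Also $2nq(1-q)e^{-u}=(e^{-\eta}-o(1))\Lambda$. Apply Lemma C.1 and let $\eta\to0$. ∎

## Appendix D: Removing input bits

For $c:\{0,1\}^{s+k}\to\mathbb R$ and $y\in\{0,1\}^k$, let $c^y$ be the function of $s$ bits obtained by fixing the last $k$ bits to $y$. The next lemma isolates $c^y$ by testing some bits of $y$ on the left of $M(c)$ and the others on the right.

**Lemma D.1 (Removing a block).** Let $\mathcal Y\subseteq\{0,1\}^k$, and let $\mathcal J$ be a non-empty family of subsets of $[k]$ that is closed under complements. Let $w$ and $w_y$ ($y\in\mathcal Y$) be weights for $s+k$ and $s$ bits respectively. Suppose that for each $0\le r\le s$ there are real vectors $p^r_{y,J}$ ($y\in\mathcal Y$, $J\in\mathcal J$), indexed by sets $T\subseteq[k]$, such that

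1. $\langle p^r_{y,J},e_{y'}\rangle=0$ for every $y'\in\{0,1\}^k$ that differs from $y$ somewhere on $J$;
2. $\sum_{y,J}p^r_{y,J}(p^r_{y,J})^T\preceq\operatorname{diag}\big(w(r+|T|)\big)$;
3. $|\mathcal J|\,\big|\langle p^r_{y,J},e_y\rangle\langle p^r_{y,J^c},e_y\rangle\big|\ge w_y(r)$.

Then $\|c\|_w\ge\sum_{y\in\mathcal Y}\|c^y\|_{w_y}$.

*Proof.* Put $P_{y,J}=\sum_{R\subseteq[s]}|R\rangle\langle R|\otimes(p^{|R|}_{y,J})^T$, and stack these matrices vertically to form $P$. Condition 2 says that $P^TP\preceq w$. By (T1) and (T2),
$$\|c\|_w\ge\|PM(c)P^T\|_1\ge\sum_{y,J}\|P_{y,J}M(c)P_{y,J^c}^T\|_1 .$$

We have $M(c)=\sum_{y'}M(c^{y'})\otimes e_{y'}e_{y'}^T$. By condition 1, only $y'=y$ contributes to the block indexed by $(y,J)$. This block is therefore $\Delta M(c^y)\Delta'$, where $\Delta$ and $\Delta'$ are diagonal with entries $\langle p^{|R|}_{y,J},e_y\rangle$ and $\langle p^{|R|}_{y,J^c},e_y\rangle$.

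Changing the signs of these entries preserves the trace norm, so we may take them to be non-negative. If they are positive, the block is similar to the symmetric matrix $(\Delta\Delta')^{1/2}M(c^y)(\Delta\Delta')^{1/2}$. By (T3), its trace norm is at least that of this matrix. The same inequality holds by continuity when some entries vanish. By condition 3, each block thus has trace norm at least $\|c^y\|_{w_y}/|\mathcal J|$. Summing proves the lemma. ∎

The vectors may be chosen separately for each $r$. This lets us treat a general weight locally as a geometric sequence, which is the weight of a product state.

**Lemma D.2 (Vectors for one bit).** Let $\alpha,\beta>0$, $E=\operatorname{diag}(\sqrt\alpha,\sqrt\beta)$ and $v_b=Ee_b$ for $b=0,1$. Let $X$ be a reflection of $\mathbb R^2$ with
$$a_0:=\langle v_0,Xv_0\rangle>0,\qquad a_1:=-\langle v_1,Xv_1\rangle>0.$$
Then there are $p_b,p_b'\in\mathbb R^2$ such that
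$$\langle p_b,e_{1-b}\rangle=0,\qquad\sum_b\big(p_bp_b^T+p'_bp_b'^T\big)=E^2,\qquad2|\langle p_b,e_b\rangle\langle p'_b,e_b\rangle|=a_b .$$

*Proof.* Put $s_b=a_b/\|v_b\|^2$, and let $\xi_b$ be a unit vector orthogonal to $v_{1-b}$. Since $X$ is traceless, $\langle\xi_0,X\xi_0\rangle=s_1$ and $\langle\xi_1,X\xi_1\rangle=-s_0$. For any unit vector $\xi$, computing in an eigenbasis of $X$ gives
$$\xi\xi^T+X\xi\xi^TX=\mathrm{Id}+\langle\xi,X\xi\rangle X,\qquad \xi\xi^TX+X\xi\xi^T=X+\langle\xi,X\xi\rangle\mathrm{Id} .$$
Take
$$p_b=\sqrt{\frac{s_b}{s_0+s_1}}\,E\xi_b,\qquad p'_b=\sqrt{\frac{s_b}{s_0+s_1}}\,EX\xi_b.$$
The first claim holds by the choice of $\xi_b$. The second follows from the first identity, since the multiples of $X$ cancel. The second identity gives $2|\langle\xi_b,v_b\rangle\langle X\xi_b,v_b\rangle|=(s_0+s_1)\|v_b\|^2$, which proves the third claim. ∎

**Lemma D.3 (Removing one bit).** If $w$ is strictly increasing, then $\|c\|_w\ge\|c^0\|_{w_0}+\|c^1\|_{w_1}$, where
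$$w_1(r)=w(r)+w(r+1),\qquad w_0(r)=w(r)\Big(1-\frac{2w(r)}{w_1(r)}\Big).$$

*Proof.* By continuity we may assume $w(0)>0$. For each $r$, use Lemma D.2 with $\alpha=w(r)$, $\beta=w(r+1)$ and $X=\mathrm{Id}-2v_1v_1^T/(\alpha+\beta)$. This gives $a_b=w_b(r)$. Apply Lemma D.1 with $k=1$, $p^r_{b,\{1\}}=p_b$ and $p^r_{b,\emptyset}=p'_b$. ∎

## Appendix E: Expressivity with a superlinear number of copies

In this appendix, $\tau\to\infty$ and $\tau=o(n)$. Let $\sigma_a(r)$ count the words of length $t$ over $a+r$ letters that contain each of $r$ prescribed letters. Then
$$\sigma_0=\sigma,\qquad\sigma_a(0)=a^t,\qquad\sigma_{a+1}(r)=\sigma_a(r)+\sigma_a(r+1).$$

**Lemma E.1.** Uniformly over $a,r\ge0$ with $j:=a+r+1\le n$,
$$\frac{\sigma_a(r)}{\sigma_{a+1}(r)}\le(1+o(1))\,e^{-\tau(2-j/n)} .$$

*Proof.* Consider a uniform word of length $\ell\geq r$ over $j>r$ letters, conditioned to contain $r$ prescribed letters. We first claim that
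$$\Pr[\text{a given further letter is absent}]\le(1-1/j)^{\ell-r}\le e^{1-\ell/j}. \tag{7}$$
To see this, condition also on the first position of each prescribed letter. The other $\ell-r$ positions are then independent. Each is uniform on a set of at most $j$ letters that includes the given one, which proves (7).

The ratio in the lemma is the probability in (7) with $\ell=t$. Moreover,
$$\frac tj-\tau\Big(2-\frac jn\Big)=\tau\,\frac{(1-j/n)^2}{j/n}\ge0 .$$
For $j\le n/2$ this difference is at least $\tau/2$, so (7) suffices.

Now let $j>n/2$. Write $C_\ell(j,r)$ for the probability that a uniform word of length $\ell$ over $j$ letters contains $r$ prescribed letters, and abbreviate $C_\ell=C_\ell(j-1,r)$. The ratio equals $(1-1/j)^tC_t/C_t(j,r)$. It is therefore enough to show that $C_t(j,r)\ge(1-o(1))C_t$, and we may assume $r\geq1$.

Put $\delta=e^{1-\tau/2}$ and let $\ell\ge t/2$. Apply (7) with $j-1$ letters, of which $r-1$ are prescribed. It shows that the probability of containing all $r$ letters except one specified letter is at most $\frac\delta{1-\delta}C_\ell$. Hence
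$$C_{\ell+1}-C_\ell\le\frac r{j-1}\cdot\frac\delta{1-\delta}\,C_\ell,$$
and so $C_\ell\ge(1-\delta)C_{\ell+1}$.

Finally, take a word over $j$ letters and delete the $Y\sim\mathrm{Bin}(t,1/j)$ occurrences of one unprescribed letter. This gives
$$C_t(j,r)=\mathbb E\,C_{t-Y}\ge C_t\big(1-\delta\,\mathbb EY-\Pr[Y>t/2]\big)\ge C_t\,(1-2\tau\delta-2/j),$$
as required. ∎

**Lemma E.2.** $\Gamma_t\ge e^{-(1+o(1))\Lambda}$.

*Proof.* Fix $\eta>0$ and put $\kappa(j)=2(1+\eta)e^{-\tau(2-j/n)}$. After removing $a$ ones and $b$ zeros, we use the weight
$$w^{a,b}(r)=\sigma_a(r)\,e^{-b\kappa(a+r)},\qquad0\le r\le n-a-b .$$
Let $r<n-a-b$ and $j=a+r+1$. Since $\kappa$ is increasing,
$$w^{a,b}(r)+w^{a,b}(r+1)\ge w^{a+1,b}(r).$$
We also have $b(\kappa(j)-\kappa(j-1))\le\tau\kappa(n)=o(1)$ and $\kappa(j)/\kappa(j-1)=e^{\tau/n}=1+o(1)$. Lemma E.1 therefore gives, uniformly and for large $n$,
$$\frac{2w^{a,b}(r)}{w^{a,b}(r)+w^{a,b}(r+1)}\le\frac{1+o(1)}{1+\eta}\,\kappa(a+r)\le1-e^{-\kappa(a+r)} .$$
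In particular, $w^{a,b}$ is strictly increasing. By Lemma D.3 and monotonicity in the weight,
$$\|c\|_{w^{a,b}}\ge\|c^0\|_{w^{a,b+1}}+\|c^1\|_{w^{a+1,b}} .$$
Starting from $w^{0,0}=\sigma$ and removing all $n$ bits, we obtain
$$\|c\|_\sigma\ge\sum_x|c_x|\,|x|^t\,e^{-(n-|x|)\kappa(|x|)} .$$
For every $b\geq0$,
$$b\,\kappa(n-b)=2(1+\eta)e^{-\tau}\,be^{-\tau b/n}\le(1+\eta)\Lambda.$$
Apply Lemma B.3 and let $\eta\to0$. ∎

## Appendix F: Expressivity with a linear number of copies

In this appendix, $t\ge n/2$ and $\tau\to\tau_0<\infty$. Implicit constants may depend on $\tau_0$. We prove that, for $c_0=0$ and uniformly in $1\le m\le n$,
$$m^t\sum_{|x|=m}|c_x|\le e^{nI(\tau_0)+o(n)}\,\|c\|_\sigma . \tag{8}$$

### 1. Sparse inputs

**Lemma F.1.** There is a constant $\mu_0\in(0,1)$ such that (8) holds for $m\le\mu_0n$.

*Proof.* Fix $\eta\in(0,1/4)$ with $\eta\ln(2e)<I(\tau_0)$. By (5), the left side of (8) is at most
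$$m^t\sum_{j\ge m}2^j\sum_{|T|=j}|\hat c(T)|.$$
For $1\le j\le t$ we have $\sigma(j)\ge j!\,j^{t-j}\ge e^{-j}j^t$.

Applying (T2) to diagonal entries gives $\sigma(j)\sum_{|T|=j}|\hat c(T)|\le\|c\|_\sigma$. Each $j$ with $m\le j\le\eta n$ therefore contributes at most $(2e)^{\eta n}\|c\|_\sigma$.

By (6), the terms with $j>\eta n$ contribute at most $(4e)^n(2\mu_0/\eta)^t\|c\|_\sigma$ in total. This is at most $\|c\|_\sigma$ if we choose $2\mu_0/\eta=(4e)^{-2}$. ∎

### 2. The gain from one block

Put $h(\lambda)=-\tau\ln\ln(1+e^\lambda)$. With $u=\ln(1+e^\lambda)$, its derivative is $-\tau(1-e^{-u})/u$, which increases from $-\tau$ to $0$. For a large constant $L$, let $\tilde h$ equal $h$ on $(-\infty,L]$ and follow the tangent at $L$ thereafter. Then $\tilde h$ is convex and differentiable, $\tilde h\le h$, and $-\tau\le\tilde h'<0$. Define
$$B(\mu)=-I(\tau)+\tau\ln\frac{e\mu}\tau,\qquad G(\mu,\lambda)=e^{B(\mu)-\tilde h(\lambda)} .$$

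We fix $L$ so that
$$N_{e^\lambda}(z)\,z^{-\mu}e^{-H(\mu)}\ge G(\mu,\lambda)\qquad(\lambda\in\mathbb R,\ z>0,\ \mu_0/2\le\mu\le1). \tag{9}$$
For $\lambda\le L$, this is the first bound in (4). For $\lambda>L$, the second bound in (4) shows that the left side is at least $e^{\mu_0\lambda/2}/2$. In that range,
$$\ln G\le1+\tau\ln(L+1)+\frac\tau L(\lambda-L),$$
so (9) holds once $L$ is large enough.

**Lemma F.2.** Let $k$ be even and let $j$ be an integer with $\mu=j/k\in[\mu_0/2,1]$. Let $w$ be a weight for $s+k$ bits. Suppose that for each $r\le s$ there are $\omega(r)\ge0$ and $\lambda(r)\in\mathbb R$ satisfying one of the following:

- **(A)** $w(r+i)\ge\omega(r)e^{i\lambda(r)}$ for $0\le i\le k$;
- **(B)** the same inequality holds for $0\le i\le k/2$, and $e^{\lambda(r)}\le4^{-k}$.

Then, with $w'(r)=\omega(r)G(\mu,\lambda(r))^k$,
$$\|c\|_w\ge\frac1{4(k+1)}\sum_{|y|=j}\|c^y\|_{w'} .$$

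*Proof.* We use Lemma D.1, with $\mathcal Y$ the strings containing $j$ ones and $\mathcal J$ the subsets of size $k/2$. Thus $|\mathcal J|\ge2^k/(k+1)$. Fix $r$ and write $\lambda=\lambda(r)$, $\theta=e^{\lambda}$. We construct the vectors for $\omega(r)=1$; in general they are multiplied by $\sqrt{\omega(r)}$.

**Case (A).** Use the notation of Lemma D.2 with $\alpha=1$ and $\beta=\theta$. The matrix $K_z=v_0v_0^T-zv_1v_1^T$ has determinant $-z\theta<0$ and trace norm $N_\theta(z)$.

Suppose first that $\mu<1$. Let $z>0$ minimise $N_\theta(z)z^{-\mu}$, which diverges at both $0$ and $\infty$, and take the reflection $X=\operatorname{sgn}K_z$. For every $z'>0$,
$$a_0+z'a_1=\operatorname{tr}(XK_{z'})\le N_\theta(z'),$$
with equality at $z'=z$. Hence $a_1=N_\theta'(z)=\mu N_\theta(z)/z$ and $a_0=(1-\mu)N_\theta(z)$. Both are positive, and (9) gives $a_0^{1-\mu}a_1^\mu\ge G(\mu,\lambda)$.

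If $\mu=1$, use the reflection constructed for some $\mu'<1$. Since $a_0\le1$, it has $a_1\ge G(\mu',\lambda)^{1/\mu'}$, and this bound tends to $G(1,\lambda)$ as $\mu'\to1$. In either case we can ensure that $a_0^{k-j}a_1^j\ge G(\mu,\lambda)^k/2$.

Let $p^r_{y,J}$ be the tensor product whose $i$th factor is $p_{y_i}$ for $i\in J$ and $p'_{y_i}$ otherwise. Condition 1 holds. The sum of the outer products over all strings $y$ and all subsets $J$ is $\operatorname{diag}(\theta^{|T|})$, so condition 2 holds too. The left side of condition 3 is
$$|\mathcal J|\,2^{-k}a_0^{k-j}a_1^j\ge\frac{G(\mu,\lambda)^k}{2(k+1)}.$$

**Case (B).** Let $d_{y,J}$ be the coefficient vector of the multilinear polynomial $y'\mapsto\mathbf 1[y'=y\text{ on }J]$, so that $\langle d_{y,J},e_{y'}\rangle$ is this indicator. We have $d_{y,J}=\pm|J\rangle+\ell$, where $\ell$ is supported on proper subsets of $J$ and $\|\ell\|^2\le2^{k/2}$. Consequently,
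$$\sum_{y,J}d_{y,J}d_{y,J}^T\preceq2\binom kj\big(\Pi_=+2^{3k/2}\Pi_<\big),$$
where $\Pi_=$ and $\Pi_<$ project onto the coordinates with $|T|=k/2$ and $|T|<k/2$.

Take $p^r_{y,J}=\theta^{k/4}\big(2\binom kj\big)^{-1/2}d_{y,J}$. Condition 1 holds by construction, and condition 2 holds because $2^{3k/2}\theta\le1$. Since $\binom kj\le e^{kH(\mu)}$, the left side of condition 3 is at least
$$\frac{\big(2\sqrt\theta\,e^{-H(\mu)}\big)^k}{2(k+1)}\ge\frac{G(\mu,\lambda)^k}{4(k+1)} .$$
The last step uses (9) at $z=1$, where $N_\theta(1)=2\sqrt{\theta(1+\theta/4)}$, together with $(1+\theta/4)^{k/2}\le2$. ∎

### 3. Iterating over the blocks

Set $k=2\lfloor n^{1/5}\rfloor$. For $s=n,n-k,n-2k,\dots$ with $s\geq0$, define
$$\phi_s(r)=\min_{\lambda\in\mathbb R}\big\{s\tilde h(\lambda)+\lambda r+k^2(\lambda+2k)^2\big\},\qquad W_s(r)=e^{\phi_s(r)}\,\mathbf 1[r\le t_s], \tag{10}$$
where $t_s=t-(n-s)/2$. This is an integer, and $t_s\ge\tau s\ge s/2$.

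**Lemma F.3.** Uniformly for $\mu_0n\le m\le n$,
$$t!\,\|c\|_{W_n}\ge e^{-nI(\tau)-o(n)}\,m^t\sum_{|x|=m}|c_x| .$$

*Proof.* Put $\mu_-=m/n-k^{-1/3}$, which is at least $\mu_0/2$ for large $n$.

**One step.** Let $s\ge k$ and $r\le\min\{s-k,t_{s-k}\}$. Let $\lambda(r)$ be the minimiser in (10). At any other point $\lambda$, the objective exceeds its minimum by at least $k^2(\lambda-\lambda(r))^2$. Adding $i\lambda$ and minimising gives
$$\phi_s(r+i)\ge\phi_s(r)+i\lambda(r)-\frac{i^2}{4k^2}.$$
Take $\omega(r)=e^{\phi_s(r)-1/4}$. If $r+k\le t_s$, then (A) holds for $W_s$.

Otherwise $r>\tau s-k$, and stationarity gives
$$2k^2(\lambda(r)+2k)=-s\tilde h'(\lambda(r))-r<k .$$
Hence $e^{\lambda(r)}\le4^{-k}$. Since $r+k/2\le t_s$, condition (B) holds. For $r>t_{s-k}$ we take $\omega(r)=0$ and $\lambda(r)=0$.

By (10), $\phi_s(r)-k\tilde h(\lambda(r))\ge\phi_{s-k}(r)$ for $r\le t_{s-k}$. For each $j\ge\mu_-k$, the weight produced by Lemma F.2 is therefore at least $e^{kB(\mu_-)-1/4}W_{s-k}$. There are at most $k$ such $j$. Averaging over them gives, for every function $c$ of $s$ bits,
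$$\|c\|_{W_s}\ge\frac{e^{kB(\mu_-)}}{8k^2}\sum_{|y|\ge\mu_-k}\|c^y\|_{W_{s-k}} . \tag{11}$$

**All steps.** Apply (11) until $s<k$ bits remain. Since $\tilde h(\lambda)\ge-\tau|\lambda|$, we then have $W_s(r)\ge e^{-O(k^2)}$ for $r\le\lceil s/2\rceil$. Lemma B.4(a) deals with the remaining bits at a cost of $e^{O(k^2)}$. The factors $8k^2$ multiply to $e^{o(n)}$, and $B(\mu_-)=O(1)$. Thus
$$\|c\|_{W_n}\ge e^{nB(\mu_-)-o(n)}\sum_{x\text{ good}}|c_x|,$$
where $x$ is *good* if each of the $\lfloor n/k\rfloor$ removed blocks contains at least $\mu_-k$ ones.

Permute the bits uniformly at random. By Hoeffding's inequality for sampling without replacement, a fixed $x$ with $|x|=m$ becomes good with probability at least $1-ne^{-2k^{1/3}}$, which exceeds $1/2$ for large $n$. The left side is invariant under permutations, so averaging replaces the sum by $\frac12\sum_{|x|=m}|c_x|$. Finally,
$$t!\,e^{nB(\mu_-)}\ge e^{-nI(\tau)}(\mu_-n)^t=e^{-nI(\tau)-o(n)}m^t. \qquad∎$$

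It remains to compare $W_n$ with the weight of the QNN.

**Lemma F.4.** If $c_0=0$, then $t!\,\|c\|_{W_n}\le e^{o(n)}\|c\|_\sigma$.

*Proof.* Put $\varrho=|h'(L)|$, which is bounded below by a positive constant.

**Large $r$.** Let $\varrho n/2\le r<t$. Choose $u>0$ with $ru/(1-e^{-u})=t$, and put $\lambda=\ln(e^u-1)$. Then $1/t\le u\le t/r$, so $|\lambda|=O(\ln n)$. Let $Z$ be a sum of $r$ independent Poisson($u$) variables, each conditioned to be positive. We have $\mathbb EZ=t$ and
$$\sigma(r)=t!\,\frac{(e^u-1)^r}{u^t}\Pr[Z=t]=t!\,e^{nh(\lambda)+\lambda r}\Pr[Z=t].$$

The law of $Z$ is log-concave, being a convolution of log-concave laws. Apply Jensen's inequality to the piecewise linear interpolation of its logarithm. This shows that $-\ln\Pr[Z=t]$ is at most the entropy of $Z$. Among laws on the non-negative integers with mean $t$, the geometric law has the largest entropy, and that entropy is at most $\ln(e(t+1))$. Therefore
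$$t!\,e^{nh(\lambda)+\lambda r}\le e(t+1)\,\sigma(r).$$
The same bound holds for $r=t$ with $\lambda=-\ln t$, because then $nh(\lambda)+\lambda t\le1$ and $\sigma(t)=t!$.

Insert these values of $\lambda$ into (10). The quadratic term is $O(k^4)=o(n)$, and $W_n$ vanishes above $t$. Hence
$$t!\,W_n(r)\le e^{o(n)}\sigma(r)\qquad\text{for all }r\ge\varrho n/2 . \tag{12}$$

**Small $r$.** For $r<\varrho n/2$, taking $\lambda=L+\sqrt n$ in (10) gives
$$\phi_n(r)\le-\tfrac12\varrho n^{3/2}+O(n^{7/5}).$$
Taking $\lambda=0$ gives $\phi_n(r)\le O(n)$ for every $r$. By Lemma B.4(b), each entry of $M(c)$ has modulus at most $4^n\|c\|_\sigma$.

Now consider the entries of $t!\,W_n^{1/2}M(c)W_n^{1/2}$ whose row or column is indexed by a set of size less than $\varrho n/2$. Their moduli sum to at most $e^{-\Omega(n^{3/2})}\|c\|_\sigma$, and this bounds their contribution to the trace norm. The remaining submatrix has trace norm at most $e^{o(n)}\|c\|_\sigma$, by (12) and (T1). ∎

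**Lemma F.5.** $\Gamma_t\ge e^{-nI(\tau_0)-o(n)}$.

*Proof.* Lemmas F.1, F.3 and F.4, with the continuity of $I$, prove (8) for every $m$. Sum over $m$ and apply Lemma B.3. ∎

## Appendix G: Proof of the main theorem and the expressivity transition

*Proof of Theorem III.1.* The function $|x|^tF_A(x)$ extends to a polynomial $Q$ of degree at most $2t$ with $Q(0)=0$. If $2t<n$, each of its monomials omits a variable, so $\sum_x\chi(x)Q(x)=0$. Hence $\chi Q$ cannot be positive at every non-zero $x$. If $2t\ge n$, Lemmas B.3 and B.4(b) give $\Gamma_t\ge4^{-n}n^{-t}$. This proves part 1.

Combining (2) with Lemmas C.2, E.2 and F.5, we obtain for $t\geq n/2$
$$\ln\frac1{\Gamma_t}\sim\ln\frac1{\gamma_t(\chi)}\sim\begin{cases}nI(\tau_0)&\text{if }\tau\to\tau_0<\infty,\\ \Lambda&\text{if }\tau\to\infty,\ \tau=o(\sqrt n).\end{cases} \tag{13}$$

Take any sequence $\tau_i\to\infty$. By the first case, we can choose increasing integers $n_i\ge\tau_i^3$ so large that, with $t_i=\lceil\tau_in_i\rceil$, the ratio of $\ln(1/\gamma_{t_i}(\chi))$ to $n_iI(\tau_i)$ is within $1/i$ of 1. The second case applies along $(n_i,t_i)$, and gives $I(\tau_i)\sim2e^{-\tau_i-1}/\tau_i$. With Lemma B.1, this proves part 3.

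By part 3, the right side of (13) is asymptotic to $nI(t/n)$ in both cases. Every subsequence of a sequence allowed in part 2 has a further subsequence falling under one of the two cases. This proves part 2. ∎

*Proof of Corollary III.2.* For finite $\zeta$ we have $\Lambda\to2e^{-\zeta-1}$, so (13) and (2) give the limit. Lemma C.2(b) also gives
$$\limsup_{n\to\infty}\mathbb E_f\gamma_t(f)\le\exp\big(-\tfrac12e^{-\zeta-1}\big).$$
Monotonicity in $t$ extends the limit to $\zeta=\pm\infty$, and shows that $\mathbb E_f\gamma_t(f)\to0$ when $\zeta=-\infty$. Markov's inequality completes the proof. ∎

## Appendix H: Parity with the $\pm1$ encoding

*Proof of Theorem III.3.* Group the words by their set $R$ of letters of odd multiplicity. In the resulting orthonormal coordinates,
$$\psi_x^{\otimes t}=\sum_R\sqrt{P_t(R)}\,\Big(\prod_{i\in R}x_i\Big)|R\rangle .$$
For a law $P$ on subsets of $[n]$, write $\mathcal B(P)=\sum_R\sqrt{P(R)P(R^c)}$.

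The observable $|R\rangle\mapsto|R^c\rangle$, compressed to the support of $P_t$, has output $\mathcal B(P_t)\prod_ix_i$. Conversely, for uniform $x$,
$$\mathbb E\Big[\Big(\prod_ix_i\Big)|\psi_x^{\otimes t}\rangle\langle\psi_x^{\otimes t}|\Big]=\sum_R\sqrt{P_t(R)P_t(R^c)}\,|R\rangle\langle R^c| .$$
This has trace norm $\mathcal B(P_t)$, so no larger margin is possible. We have $P_t(R)>0$ exactly when $|R|\le t$ and $|R|\equiv t\pmod2$, which gives the criterion for positivity.

For the limit, let the word length be Poisson with mean $t$. Each letter then belongs to $R$ independently with probability $(1-e^{-2\tau})/2$. For this law, every summand of $\mathcal B$ equals $2^{-n}(1-e^{-4\tau})^{n/2}$. Let $\bar P$ be the law conditioned on the length having the same parity as $t$, an event of probability $1/2+o(1)$. For even $n$, half of the summands survive, so
$$\mathcal B(\bar P)=(1+o(1))(1-e^{-4\tau})^{n/2}\to\exp\big(-\tfrac12e^{-4\zeta}\big).$$

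With probability $1-o(1)$, the conditioned length $t'$ satisfies $|t'-t|\le n^{2/3}$. The Fourier coefficients of $P_t$ at level $j$ are $(1-2j/n)^t$. Cauchy–Schwarz, Parseval's identity and the symmetry $j\leftrightarrow n-j$ give, for such $t'$,
$$\Big(\sum_R|P_t(R)-P_{t'}(R)|\Big)^2\le2\sum_{1\le j\le n/2}\frac{n^j}{j!}\,e^{-4j\min(t,t')/n}\,\big(2jn^{-1/3}\big)^2=O(n^{-2/3}).$$
Thus $P_t$ and $\bar P$ are $o(1)$ apart in total variation. Since $|\mathcal B(P)-\mathcal B(P')|\le2\|\sqrt P-\sqrt{P'}\|_2$, the margin $\mathcal B(P_t)$ has the same limit as $\mathcal B(\bar P)$. ∎
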